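# A Short Proof of the Convergence Rates of Projected Estimators in Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

Yu, He, Kong and Zhang estimate the row loadings of a matrix factor model by principal components, after projecting the data on an initial estimate of the column loadings. Their main theorem bounds the resulting error in terms of the initial error. In this article, we derive the bound from one eigenvector identity, one inequality between positive semidefinite matrices, and a variance calculation that involves no estimator. The argument needs fewer assumptions and removes one term from the rate. It also shows that the original sufficient condition omits a rotation matrix. The omission is harmless when the projection has rank one, but a counterexample shows that the printed statement is false for rank two. We prove the theorem with the rotation restored. Its corollary, which gives the final rates of the method, is proved with no change of hypotheses.

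**Keyword:** Matrix factor model; Projected estimation; Loewner order.

## 1 Introduction

The asymptotic theory of principal components in large factor models was developed by Stock and Watson (2002), Bai and Ng (2002) and Bai (2003). Wang et al. (2019) introduced a factor model for matrix observations, and Chen and Fan (2023) estimated it from row and column covariance matrices. Yu et al. (2020, 2022) obtained faster rates by first projecting the observations on an estimated loading space. Barigozzi et al. (2022) extended this method to tensors, and Han et al. (2020) studied iterative projection based on autocovariances.

The goal of this paper is a short proof of Theorem 3.1 and Corollary 3.1 of Yu et al. (2020). The difficulty is that the projection is computed from the same errors that it is meant to filter. A direct expansion around the true projection produces mixed products of two error matrices with the initial estimation error, and each product needs its own bound.

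We avoid these products by monotonicity. The covariance of the projected errors is an increasing function of the projection matrix in the positive semidefinite order. For every realization, the estimated projection is at most a multiple of the true projection plus a small multiple of the identity. It therefore suffices to study the error covariance at these two deterministic matrices, where a mean and a variance are enough. No separate consistency argument for the eigenvectors is required, and the same two lemmas give the rate of the initial estimator.

Several ingredients are known. Starting from the eigenvector equation is the method of Bai and Ng (2002) and Bai (2003). Bai and Ng (2020) simplified it for vector models by working with matrix norms and with alternative rotations, including the least squares rotation used here. Our identity is an elementary relative of the one-sided perturbation results of Cai and Zhang (2018) and Lyu and Wang (2020). Splitting an estimated direction into a true part and a small remainder is standard for orthogonal iteration, see Zhang and Xia (2018), Han et al. (2020) and Luo et al. (2021). Our contribution is the resulting short proof under low-order moment conditions, together with the correction of the sufficient condition. No result of these papers is used in the proofs.

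We close with notation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. We write $A\preceq B$ when $B-A$ is positive semidefinite. The matrix $E_t$ has entries $e_{t,ij}$, and $e_{t,i\cdot}$ is its $i$-th row written as a column. All limits are taken as $\min\{T,p_1,p_2\}\to\infty$. Statements about inverses refer to events whose probability tends to one.

## 2 Matrix factor model and technical assumptions

### 2.1 Matrix factor model

The observations are the $p_1\times p_2$ matrices

$$
X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T. \tag{2.1}
$$

The loadings $R$ and $C$ are deterministic, of sizes $p_1\times k_1$ and $p_2\times k_2$. The factor $F_t$ is $k_1\times k_2$, with $k_1$ and $k_2$ fixed.

### 2.2 Technical assumptions

We list only those parts of Assumptions A, B and C of Yu et al. (2020) that are needed. The constant $c$ does not depend on $T,p_1,p_2$.

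**Assumption A** COMMON FACTORS: $\mathbb E F_{t,ab}^2\le c$ for all $t,a,b$. For positive definite $\Sigma_1$ and $\Sigma_2$,
$$
\frac1T\sum_tF_tF_t^\top\overset p\to\Sigma_1,\qquad \frac1T\sum_tF_t^\top F_t\overset p\to\Sigma_2 .
$$

**Assumption B** FACTOR LOADINGS: $R^\top R=p_1I_{k_1}$ and $C^\top C=p_2I_{k_2}$.

**Assumption C** IDIOSYNCRATIC ERRORS: the matrices $E_t$ are centered and mutually independent, and $\{E_t\}$ is independent of $\{F_t\}$. For all values of the free indices,

$$
\sum_{l\le p_1}\sum_{h\le p_2}|\mathbb E\,e_{t,ij}e_{t,lh}|\le c, \tag{2.2}
$$

$$
\mathbb E\|p_2^{-1/2}C^\top e_{t,i\cdot}\|^4\le c, \tag{2.3}
$$

$$
\sum_{l\le p_1}\sum_{j,h\le p_2}|\operatorname{Cov}(e_{t,ij}e_{t,lj},\,e_{t,ih}e_{t,lh})|\le c\,p_1p_2. \tag{2.4}
$$

The same bounds hold with rows and columns exchanged and $R$ in place of $C$.

We do not need distinct eigenvalues of $\Sigma_1$ or $\Sigma_2$, centered factors, fourth moments of the factors, or bounded loadings.

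## 3 Methodology and main results

### 3.1 The projection estimators

The procedure of Yu et al. (2020) can be written as follows.

**Algorithm 1** Projected estimation

**Input:** $\{X_t\}_{t\le T}$ and initial estimators $\hat R$ ($p_1\times k_1$) and $\hat C$ ($p_2\times k_2$)

**Output:** $\tilde R$ and $\tilde C$

1. form $\tilde M_1=(Tp_1p_2^2)^{-1}\sum_tX_t\hat C\hat C^\top X_t^\top$ and $\tilde M_2=(Tp_1^2p_2)^{-1}\sum_tX_t^\top\hat R\hat R^\top X_t$;
2. let $\tilde Q_i$ consist of $k_i$ leading orthonormal eigenvectors of $\tilde M_i$;
3. return $\tilde R=\sqrt{p_1}\tilde Q_1$ and $\tilde C=\sqrt{p_2}\tilde Q_2$.

The initial estimators may depend on the data in any way. Put $K_1=\hat R^\top R/p_1$ and $K_2=\hat C^\top C/p_2$, and let $w_1,w_2,m_1,m_2$ be deterministic sequences tending to zero.

**(Sufficient Condition)** For some $k_i\times k_i$ matrices $\hat H_i$ with $\hat H_i\hat H_i^\top\overset p\to I_{k_i}$,

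$$
\text{(a) }\frac1{p_1}\|\hat R-R\hat H_1\|_F^2=O_p(w_1),\qquad
\text{(b) }\frac1{p_2}\Big\|\frac1{Tp_1}\sum_tE_t^\top(\hat R-R\hat H_1)K_1F_t\Big\|_F^2=O_p(w_2), \tag{3.1}
$$

$$
\text{(a) }\frac1{p_2}\|\hat C-C\hat H_2\|_F^2=O_p(m_1),\qquad
\text{(b) }\frac1{p_1}\Big\|\frac1{Tp_2}\sum_tE_t(\hat C-C\hat H_2)K_2F_t^\top\Big\|_F^2=O_p(m_2). \tag{3.2}
$$

Yu et al. state parts (b) without $K_1$ and $K_2$. We call that the *printed form*. Part (a) gives $K_i^\top K_i\overset p\to I_{k_i}$, so the two forms are equivalent when $k_i=1$. For any $k_2$, (3.2b) also follows if the printed bound holds for each column of $\hat C-C\hat H_2$ paired with each column of $F_t$. Section 3.3 shows that the printed form alone is insufficient.

**Theorem 3.1** (Consistency of the projected estimators). *Suppose Assumptions A, B, C and conditions (3.1) and (3.2) hold. Then $\tilde H_1=R^\top\tilde R/p_1$ and $\tilde H_2=C^\top\tilde C/p_2$ satisfy $\tilde H_i^\top\tilde H_i\overset p\to I_{k_i}$, and*

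$$
\frac1{p_1}\|\tilde R-R\tilde H_1\|_F^2=O_p\Big(\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac{m_1^2}{p_1^2}+m_2\Big),
$$

$$
\frac1{p_2}\|\tilde C-C\tilde H_2\|_F^2=O_p\Big(\frac1{Tp_1}+\frac1{p_1^2p_2^2}+\frac{w_1^2}{p_2^2}+w_2\Big).
$$

The bounds of Yu et al. contain the additional terms $m_1^2/(Tp_1)$ and $w_1^2/(Tp_2)$, so they follow from these. Their statement also divides $\tilde H_i^\top\tilde H_i$ by $p_i$. This is a misprint, since $\tilde R^\top\tilde R=R^\top R=p_1I_{k_1}$.

Part (b) can often be left unchecked, because part (a) implies a version of it.

**Theorem 3.2** (Automatic control of the cross term). *Under Assumptions A, B and C, conditions (3.1a) and (3.2a) imply (3.1b) and (3.2b) with*

$$
w_2=\frac{w_1}T\Big(\frac1{p_2}+\frac1{\sqrt{p_1}}\Big),\qquad m_2=\frac{m_1}T\Big(\frac1{p_1}+\frac1{\sqrt{p_2}}\Big).
$$

**Corollary 3.1.** *Under Assumptions A, B and C, suppose (3.1a) and (3.2a) hold with $w_1=p_1^{-1}+(Tp_2)^{-1}$ and $m_1=p_2^{-1}+(Tp_1)^{-1}$. Then*

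$$
\frac1{p_1}\|\tilde R-R\tilde H_1\|_F^2=O_p\Big(\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac1{T^2p_1^2}\Big),
$$

$$
\frac1{p_2}\|\tilde C-C\tilde H_2\|_F^2=O_p\Big(\frac1{Tp_1}+\frac1{p_1^2p_2^2}+\frac1{T^2p_2^2}\Big).
$$

Corollary 3.1 of Yu et al. assumes the faster initial rates (3.3) below, as well as the printed form of (b). It is therefore a special case and needs no correction.

### 3.2 The initial estimators

The initial estimators used by Yu et al. are $\hat R=\sqrt{p_1}\hat Q_1$ and $\hat C=\sqrt{p_2}\hat Q_2$. Here $\hat Q_1$ and $\hat Q_2$ consist of $k_1$ and $k_2$ leading orthonormal eigenvectors of $\sum_tX_tX_t^\top$ and $\sum_tX_t^\top X_t$.

**Theorem 3.3** (Consistency of the initial estimators). *Under Assumptions A, B and C, these estimators satisfy (3.1a) and (3.2a) with*

$$
w_1=\frac1{p_1^2}+\frac1{Tp_2},\qquad m_1=\frac1{p_2^2}+\frac1{Tp_1}. \tag{3.3}
$$

Hence the complete two-stage procedure attains the rates of Corollary 3.1 under Assumptions A, B and C alone.

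### 3.3 The rotation in the sufficient condition

The signal in $X_t\hat C/p_2$ is $RF_tK_2^\top$. The projected errors must therefore be paired with the rotated factor $F_tK_2^\top$. The next theorem shows that this pairing determines the estimation error. Define

$$
d=\min_H\frac1{p_1}\|\tilde R-RH\|_F^2,\qquad r=\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac{m_1^2}{p_1^2}.
$$

Let $\rho$ be the left side of (3.2b) with $E_t$ replaced by $(I-RR^\top/p_1)E_t$.

**Theorem 3.4** (Necessity of the rotation).

1. *Under Assumptions A, B, C and (3.2a), we have $d=O_p(r+\rho)$ and $\rho=O_p(r+d)$.*
2. *Let $k_1=1$, $k_2=2$, $T=p_1=n$ and $p_2=n^2$, with $n$ even. There are a model satisfying Assumptions A, B and C of Yu et al. (2020) in full, and initial estimators satisfying parts (a) and the printed form of parts (b), such that $m_1=n^{-1/2}$, $m_2=n^{-3}$ and $n^3d\overset p\to\infty$.*

In part 2, the printed theorem would give $d=O_p(n^{-3})$, so it is false as stated. By part 1, a rate no faster than $r$ holds for $d$ exactly when it holds for $\rho$. Thus, apart from its component along $R$, the quantity in (3.2b) must be controlled by any valid version of the theorem.

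## 4 Conclusions and discussions

The error of the projected estimator has one part that is quadratic in the idiosyncratic errors and one that is linear. Monotonicity reduces the quadratic part to the cases of known column loadings and of no projection. The linear part is the one present with known loadings, plus the quantity in (3.2b). This yields the main theorem, in corrected form, and shows that the final rates reported by Yu et al. are valid.

The revised article, Yu et al. (2022), allows serially dependent errors. Remark 5.1 extends Theorems 3.1 and 3.3 to such errors. The bounds for individual rows added in that revision, the limiting distributions, and the selection of $k_1,k_2$ are not treated here.

## 5 Supplementary Material

This section contains all the proofs. Transposing (2.1) exchanges rows and columns, so we prove only one statement of each symmetric pair. Put

$$
U=\frac R{\sqrt{p_1}},\qquad V=\frac C{\sqrt{p_2}},\qquad P=I-UU^\top,\qquad \eta=\frac1{\sqrt{Tp_2}}.
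$$

For $W$ of size $p_2\times p_2$ and $Z$ of size $p_2\times k_2$, define the linear maps

$$
S(W)=\frac1{Tp_1p_2}\sum_tE_tWE_t^\top,\qquad L(Z)=\frac1{T\sqrt{p_1p_2}}\sum_tE_tZF_t^\top.
$$

### 5.1 Proof of Theorem 3.1

**Lemma 5.1.** *Let $W=AA^\top$ be random, with $V^\top WV\overset p\to I_{k_2}$ and $\|S(W)\|\overset p\to0$. Let $Q$ consist of $k_1$ leading orthonormal eigenvectors of $(Tp_1p_2)^{-1}\sum_tX_tWX_t^\top$, let $\Lambda$ be the diagonal matrix of their eigenvalues, and put $H=U^\top Q$. Then $\|\Lambda\|+\|\Lambda^{-1}\|=O_p(1)$, and*

$$
(Q-UH)\Lambda=PL(WV)H+PS(W)Q, \tag{5.1}
$$

$$
I-H^\top H=(Q-UH)^\top(Q-UH). \tag{5.2}
$$

*In particular, $\|Q-UH\|_F\le O_p(1)\{\|L(WV)\|_F+\|S(W)\|\}$.*

*Proof.* The matrix in question is $YY^\top$, where $Y=UB+N$ and

$$
B=\frac1{\sqrt T}(F_1V^\top A,\dots,F_TV^\top A),\qquad N=\frac1{\sqrt{Tp_1p_2}}(E_1A,\dots,E_TA).
$$

We have $NN^\top=S(W)$, $NB^\top=L(WV)$ and $BB^\top=T^{-1}\sum_tF_t(V^\top WV)F_t^\top\overset p\to\Sigma_1$. Weyl's inequality gives $|\sigma_j(Y)-\sigma_j(UB)|\le\|N\|\overset p\to0$. So the diagonal entries of $\Lambda$ converge in probability to the eigenvalues of $\Sigma_1$, which are positive.

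Since $Q-UH=PQ$ and $PY=PN$,

$$
(Q-UH)\Lambda=PYY^\top Q=PN(B^\top U^\top+N^\top)Q,
$$

which is (5.1). Both sides of (5.2) equal $Q^\top PQ$. The last claim follows from (5.1), because $\|H\|\le1$ and $\|Q\|_F=\sqrt{k_1}$. ∎

**Lemma 5.2.** *For any random $k_2\times k_2$ matrix $J$ with $\|J\|=O_p(1)$,*

$$
\|S(I)\|=O_p\Big(\frac1{p_1}+\eta\Big),\qquad \|S(VV^\top)\|=O_p\Big(\frac1{p_1p_2}+\eta\Big),\qquad \|L(VJ)\|_F=O_p(\eta).
$$

*Proof.* By (2.2), the covariance matrix of $\operatorname{vec}(E_t)$ has absolute row sums at most $c$, and hence spectral norm at most $c$. So for deterministic vectors $x,y$,

$$
\mathbb E(x^\top E_ty)^2\le c\|x\|^2\|y\|^2. \tag{5.3}
$$

Let $W$ be $I$ or $VV^\top$. We claim that

$$
\|\mathbb E\,E_tWE_t^\top\|\le c\operatorname{tr}W,\qquad \sum_{i,l}\operatorname{Var}(e_{t,i\cdot}^\top We_{t,l\cdot})\le c\,p_1^2p_2. \tag{5.4}
$$

For the first bound, sum (5.3) over $y$ in an orthonormal basis of the range of $W$. For $W=I$, the second bound follows by summing (2.4) over $i$. For $W=VV^\top$, each variance is at most $c$ by (2.3) and the Cauchy–Schwarz inequality.

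By (5.4) and independence over $t$,

$$
\|\mathbb ES(W)\|\le\frac{c\operatorname{tr}W}{p_1p_2},\qquad \mathbb E\|S(W)-\mathbb ES(W)\|_F^2\le c\eta^2.
$$

This proves the first two assertions.

For the third, put $G_{ab}=T^{-1/2}\sum_tF_{t,ab}E_t$. The $a$-th column of $L(Z)$ is $(Tp_1p_2)^{-1/2}\sum_bG_{ab}Z_{\cdot b}$, so

$$
\|L(Z)\|_F\le\frac1{\sqrt{Tp_1p_2}}\sum_{a,b}\|G_{ab}Z\|_F. \tag{5.5}
$$

Independence and (5.3) give

$$
\mathbb E\|G_{ab}V\|_F^2=\frac1T\sum_t\mathbb EF_{t,ab}^2\;\mathbb E\|E_tV\|_F^2\le c^2k_2p_1.
$$

Now apply (5.5) with $\|G_{ab}VJ\|_F\le\|G_{ab}V\|_F\|J\|$. ∎

*Proof of Theorem 3.1.* Write $\hat V=\hat C/\sqrt{p_2}=V\hat H_2+\Delta$ and take $W=\hat V\hat V^\top$. The matrix in Lemma 5.1 is then $\tilde M_1$, and condition (3.2) reads

$$
\|\Delta\|_F^2=O_p(m_1),\qquad \|L(\Delta K_2)\|_F^2=O_p(m_2).
$$

Since $K_2=\hat H_2^\top+\Delta^\top V$, we have $V^\top WV=K_2^\top K_2\overset p\to I_{k_2}$.

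For every vector $x$, $\|\hat V^\top x\|^2\le2\|\hat H_2\|^2\|V^\top x\|^2+2\|\Delta\|^2\|x\|^2$. That is,

$$
0\preceq W\preceq2\|\hat H_2\|^2\,VV^\top+2\|\Delta\|^2\,I.
$$

The map $S$ preserves this order for every realization of the errors. Lemma 5.2 and $m_1\to0$ therefore give

$$
\|S(W)\|\le2\|\hat H_2\|^2\|S(VV^\top)\|+2\|\Delta\|^2\|S(I)\|=O_p\Big(\eta+\frac1{p_1p_2}+\frac{m_1}{p_1}\Big). \tag{5.6}
$$

Also $WV=V\hat H_2K_2+\Delta K_2$, so Lemma 5.2 with $J=\hat H_2K_2$ gives

$$
\|L(WV)-L(\Delta K_2)\|_F=O_p(\eta). \tag{5.7}
$$

Lemma 5.1 now applies, with $Q=\tilde R/\sqrt{p_1}$ and $H=\tilde H_1$, and yields

$$
\frac1{\sqrt{p_1}}\|\tilde R-R\tilde H_1\|_F=O_p\Big(\eta+\frac1{p_1p_2}+\frac{m_1}{p_1}+\sqrt{m_2}\Big).
$$

Squaring gives the stated rate. The rate tends to zero, so (5.2) gives $\tilde H_1^\top\tilde H_1\overset p\to I_{k_1}$. ∎

The proof of the main theorem is now complete. The remaining subsections concern the other statements of Section 3.

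### 5.2 Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Fix $a,b$ and put $f_t=F_{t,ab}/\sqrt T$, so that $\mathbb E\sum_tf_t^2\le c$. Then

$$
G_{ab}G_{ab}^\top=\sum_tf_t^2E_tE_t^\top+D+D^\top,\qquad D=\sum_{s<t}f_sf_tE_sE_t^\top.
$$

By (5.4), $\mathbb E\|E_tE_t^\top\|\le cp_2+p_1\sqrt{cp_2}$.

Given the factors, the summands of $D$ are orthogonal in $L^2$, because among two different pairs some time index occurs only once. For $s\ne t$, conditioning on $E_t$ and using (5.3) gives $\mathbb E(e_{s,i\cdot}^\top e_{t,l\cdot})^2\le c^2p_2$. Hence

$$
\mathbb E\big(\|D\|_F^2\mid F_1,\dots,F_T\big)\le c^2p_1^2p_2\Big(\sum_tf_t^2\Big)^2.
$$

It follows that $\mathbb E\|G_{ab}\|^2=O(p_2+p_1\sqrt{p_2})$. By (5.5) and $\|G_{ab}\Delta K_2\|_F\le\|G_{ab}\|\|\Delta\|_F\|K_2\|$,

$$
\|L(\Delta K_2)\|_F^2=O_p\Big(\frac{m_1(p_2+p_1\sqrt{p_2})}{Tp_1p_2}\Big),
$$

which is the assertion. ∎

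*Proof of Corollary 3.1.* Take $m_2$ from Theorem 3.2. Since $2/(p_1\sqrt{p_2})\le p_1^{-2}+p_2^{-1}$,

$$
m_2\le\frac2{Tp_2}+\frac1{T^2p_1^2}+\frac1{T^2p_1\sqrt{p_2}}\le\frac3{Tp_2}+\frac2{T^2p_1^2}.
$$

Also $m_1^2/p_1^2\le2(p_1p_2)^{-2}+2T^{-2}p_1^{-4}$. Insert both bounds in Theorem 3.1. ∎

### 5.3 Proof of Theorem 3.3

Apply Lemma 5.1 with $W=I$ and put $\hat H_1=H$. Lemma 5.2 gives $p_1^{-1/2}\|\hat R-R\hat H_1\|_F=O_p(p_1^{-1}+\eta)$. By (5.2), $\hat H_1^\top\hat H_1\overset p\to I_{k_1}$. Since $\hat H_1$ is square, $\hat H_1\hat H_1^\top\overset p\to I_{k_1}$ as well. ∎

**Remark 5.1** (Serial dependence). Theorems 3.1 and 3.3 use Assumption C only through Lemma 5.2. Replace that assumption by (2.2), bounded entries of $C$, the bound $\mathbb E(x^\top G_{ab}y)^2\le c$ for unit vectors $x,y$, and

$$
\sum_{s,h'}|\operatorname{Cov}(e_{t,ij}e_{t,lj},e_{s,ih'}e_{s,lh'})|\le c,\qquad
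\sum_{s,h'}|\operatorname{Cov}(e_{t,ij}e_{t,lh},e_{s,ij}e_{s,lh'})|\le c,
$$

together with their transposed versions. These are contained in Assumptions C–E of Yu et al. (2022).

The bounds on $\|\mathbb ES(W)\|$ and $\mathbb E\|G_{ab}V\|_F^2$ keep their orders. It remains to check that $\sum_te_{t,i\cdot}^\top We_{t,l\cdot}$ has variance $O(Tp_2)$. For $W=I$, this follows from the first displayed condition. For $W=VV^\top$, the entries of $W$ are $O(1/p_2)$. The second condition then shows that $\sum_{t,h}W_{jh}e_{t,ij}e_{t,lh}$ has standard deviation $O(\sqrt{T/p_2})$ for each $j$, and we sum over $j$. So Lemma 5.2 and both theorems remain valid.

### 5.4 Proof of Theorem 3.4

*Part 1.* In the notation of the proof of Theorem 3.1, $d=\|PQ\|_F^2$ and $\rho=\|PL(\Delta K_2)\|_F^2$. Relations (5.1), (5.6) and (5.7) do not use (3.2b), and together they give

$$
\|PQ\Lambda-PL(\Delta K_2)H\|_F=O_p(\sqrt r).
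$$

The matrices $\Lambda$, $\Lambda^{-1}$ and $H$ are $O_p(1)$. So is $H^{-1}$, by the statements for $\tilde R$ in Theorems 3.1 and 3.2. Both bounds follow.

*Part 2.* Let $R$ be the vector of ones. Let $C$ have one column of ones and one column of alternating signs, and write $V=(v_1,v_2)$. Let all $e_{t,ij}$ be independent $N(0,1)$. With independent symmetric signs $\epsilon_t$, independent of the errors, set

$$
F_t=(\epsilon_t,0)\quad\text{for odd }t,\qquad F_t=(0,2\epsilon_t)\quad\text{for even }t.
$$

Then $\Sigma_1=5/2$ and $\Sigma_2=\operatorname{diag}(1/2,2)$. The assumptions of Yu et al., which do not require stationarity, are satisfied. The matrices $G_{11}$ and $G_{12}$ are independent, with independent $N(0,1/2)$ and $N(0,2)$ entries respectively.

Let $\Pi$ be the orthogonal projection onto the vectors orthogonal to $v_1$, $v_2$ and all rows of $G_{11}$. Its rank is $n^2-n-2$ almost surely. Fix a unit vector $u$ orthogonal to $R$, and for $n\ge4$ put $z=\Pi G_{12}^\top u/\|\Pi G_{12}^\top u\|$. Then

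$$
G_{11}z=0,\qquad (u^\top G_{12}z)^2=\|\Pi G_{12}^\top u\|^2\sim2\chi^2_{n^2-n-2}.
$$

With $m=n^{-1/2}$, take $\hat R=R$, $\hat H_1=1$ and

$$
\hat C=\sqrt{p_2}\,\big(\sqrt{1-m}\,v_2+\sqrt m\,z,\ \ v_1\big),\qquad
\hat H_2=\begin{pmatrix}0&1\\ \sqrt{1-m}&0\end{pmatrix}.
$$

Then $\hat C^\top\hat C=p_2I_2$, $\hat H_2\hat H_2^\top\to I_2$, $\Delta=(\sqrt m\,z,\,0)$ and $K_2=\hat H_2^\top$. The conditions on $\hat R$ are trivial, and (3.2a) holds with $m_1=m$. The left side of the printed form of (3.2b) is

$$
\|L(\Delta)\|_F^2=n^{-4}m\|G_{11}z\|^2=0.
$$

On the other hand, $\Delta K_2=(0,\sqrt{m(1-m)}\,z)$ and $Pu=u$, so

$$
\rho\ge n^{-4}m(1-m)(u^\top G_{12}z)^2=(2+o_p(1))\,n^{-5/2}.
$$

Since $r=O(n^{-3})$, part 1 forces $n^3d\overset p\to\infty$.

Finally, for this fixed sequence of loadings, $\hat C$ can be taken to be a function of the observations. The entries of $R^\top X_tC/(p_1p_2)-F_t$ are $N(0,n^{-3})$. Rounding $R^\top X_tC/(p_1p_2)$ to integers therefore recovers every $F_t$, and hence every $E_t$, with probability tending to one. ∎
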